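\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mdframed,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Two-Thirds Law for Sparse Recovery\\ with No False Discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a support recovery method reliable if it makes no false discoveries on any $M$-sparse signal at any level of noise, and finds the exact support when all nonzero entries are strong enough. We determine how strong they must be. We consider real $N\times K$ matrices with unit columns and rotationally invariant noise of unknown level $\sigma$, with $2N\le K\le N^\gamma$ and $M\le N^\beta$ for fixed $\gamma>1$ and $\beta<1$. For failure probability $N^{-\kappa}$, the smallest amplitude over all matrices and all methods is of order
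\[
\sigma\sqrt{\log N}\,\bigl(1+M^{3/4}/\sqrt N\bigr).
\]
Thus the optimal amplitude $\sigma\sqrt{\log N}$ is attainable precisely up to sparsity of order $N^{2/3}$. A fast thresholding algorithm achieves the bound with a specially designed block matrix. The design matters: with a tight frame or a typical Gaussian matrix, no method attains this amplitude beyond sparsity of order $\sqrt N\log N$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This section poses the problem, describes the matrix and the algorithm, and states the theorems. It closes with an account of earlier work.

\subsection{Sparse Recovery without False Discoveries}

The task is to find the support of a signal $x\in\R^K$ from the measurements
\begin{equation}\label{eq:model}
b=Ax+e,
\end{equation}
where $A\in\R^{N\times K}$ has unit columns $a_1,\dots,a_K$. The signal is \emph{$M$-sparse}, that is, it has at most $M$ nonzero entries. The noise $e$ is uniformly distributed on the sphere of radius $\sigma\sqrt N$, and $\sigma>0$ is unknown. Every nonzero rotationally invariant noise is a mixture of such laws.

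Le and Novikov \cite{LN} introduced the Thresholding Greedy Pursuit (TGP) for this problem. Like the Noise Collector \cite{MNPT} before it, TGP comes with two guarantees. However strong the noise is, it reports no index outside the support. If the noise is weak enough, it reports the whole support. We turn these two guarantees into a definition.

A \emph{method} is a measurable, possibly randomized, map from $b$ to a set $\Omega\subset\{1,\dots,K\}$. A matrix and a method are \emph{$(M,t,\eps)$-reliable} if the following hold for every $\sigma>0$ and every $M$-sparse $x$.
\begin{itemize}
\item[(i)] \textbf{No false discoveries:} $\PP(\Omega\subset\supp x)\ge1-\eps$.
\item[(ii)] \textbf{Exact recovery:} if $|x_i|\ge t\sigma$ for all $i\in\supp x$, then $\PP(\Omega=\supp x)\ge1-\eps$.
\end{itemize}
The matrix is fixed once for all signals, and the probability is over the noise and the method. The method may use $A$, $M$ and $\eps$, but not $\sigma$.

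The guarantees of \cite{LN,MNPT} assume $M\lesssim1/\mu$, where $\mu=\max_{i\ne k}|\la a_i,a_k\ra|$. For $K\ge2N$ the Welch bound \cite{Welch} gives $\mu\ge1/\sqrt{2N}$, so they stop at $M\asymp\sqrt N$. Property (ii) alone is achievable with $N\asymp M\log K$ measurements \cite{Zhang,Ndaoud}. This leaves a basic question: how many measurements are needed to have (i) as well? We show that at the optimal amplitude $t\asymp\sqrt{\log N}$ and for $\eps=N^{-\kappa}$, the answer is $N\asymp M^{3/2}$.

Section~\ref{sec:ideas} explains where the exponent comes from and compares the result with TGP. Section~\ref{sec:proofs} contains the proofs and some open questions.

\subsection{Notations}

We fix $\gamma>1$, $\beta\in(1/2,1)$ and $\kappa>0$. Throughout, $N$ is sufficiently large in terms of these three numbers, and
\begin{equation}\label{eq:range}
2N\le K\le N^\gamma,\qquad 1\le M\le N^\beta,\qquad N^{-\kappa}\le\eps\le\tfrac1{20},\qquad \ell:=\log(1/\eps).
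\end{equation}
Constants $c,C,C_0,C_1,\dots$, and those implied by $\lesssim$ and $\asymp$, depend only on $\gamma,\beta,\kappa$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\delta_j$ for the $j$th coordinate vector. For an index set $T$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The matrix $S_T$ consists of the columns of $S$ indexed by $T$, and $S_T^\dagger y$ is the least squares solution on $T$, extended by zero. The vector $g$ is standard Gaussian in $\R^N$. A tilde marks an independent copy of a random variable. A \emph{test} is a measurable function $\phi:\R^N\to[0,1]$.

\subsection{Certified Thresholding Pursuit Algorithm}\label{sec:alg}

Let $H$ be an integer with $C_0M\log K\le H\le N/4$, and let $n$ be the power of two in $(N/8,N/4]$. We use matrices $S\in\R^{H\times K}$ and $B\in\R^{n\times K}$ with unit columns such that
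\begin{align}
&0.9\|v\|^2\le\|Sv\|^2\le1.1\|v\|^2\ \text{ for all $3M$-sparse }v, &&\|S\|^2\le CK/H,\label{eq:S}\\
&\max_{i,k}|(B^TB-I)_{ik}|\le C/\sqrt N, &&\|B\|^2\le CK/N.\label{eq:B}
\end{align}
Both are standard, and Section~\ref{sec:upper} recalls how to obtain them. The measurement matrix is
\begin{equation}\label{eq:A}
A=\frac1{\sqrt3}\begin{pmatrix}S\\S\\B\\0\end{pmatrix},
\end{equation}
where the zero block has $n_0=N-2H-n\ge N/4$ rows. It has unit columns, and $\|A\|^2\le CK/H$.

\begin{mdframed}
\textsf{Certified Thresholding Pursuit (CTP)}

\textbf{INPUT:} $S$, $B$, $M$, $\ell$, and $\sqrt3\,b=(y_1,y_2,y_3,y_0)$, split according to \eqref{eq:A}.

\textbf{OUTPUT:} a set $\Omega$ of indices.
\smallskip

$\hat s\leftarrow\|y_0\|/\sqrt{n_0}$,\quad $\lambda\leftarrow C_1\hat s\sqrt{\log N}$,\quad $x^0\leftarrow0$ \hfill\textbf{(Calibration)}

$k_*\leftarrow\lceil\log_2(2+\|y_1\|/\hat s)\rceil$

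\textbf{for} $k=0,\dots,k_*-1$ \hfill\textbf{(Pursuit)}

\quad $v\leftarrow x^k+S^T(y_1-Sx^k)$

\quad $x^{k+1}\leftarrow$ those of the $M$ largest entries of $v$, in modulus, with $|v_i|>\lambda$

$T\leftarrow\supp x^{k_*}$,\quad $\hat x\leftarrow S_T^\dagger y_2$

$\hat R^2\leftarrow\bigl(\|y_2-S\hat x\|^2-(H-|T|)\hat s^2\bigr)_++\hat s^2\sqrt{H\ell}$ \hfill\textbf{(Certificate)}

$\bar x\leftarrow\hat x+B^T(y_3-B\hat x)$ \hfill\textbf{(Correction)}

$\tau\leftarrow C_2\bigl(\hat s\sqrt{\log N}+\sqrt{M/N}\,\hat R\bigr)$,\quad $\Omega\leftarrow\{j:|\bar x_j|>\tau\}$ \hfill\textbf{(Thresholding)}
\end{mdframed}

The steps serve the following purposes.
\begin{itemize}
\item \textbf{Calibration} reads the noise level from the rows that carry no signal.
\item \textbf{Pursuit} proposes a candidate set $T$, which may contain false indices.
\item \textbf{Certificate} bounds the energy of the part of the signal that $T$ misses. The bound is sharp because the block $S$ is short.
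\item \textbf{Correction} reduces the interference between coordinates. It is effective because the block $B$ is tall.
\item \textbf{Thresholding} keeps the entries that neither the noise nor the missed part of the signal could have produced.
\end{itemize}
The cost is $O(NKk_*+HM^2)$ arithmetic operations.

\subsection{Main Theorems}

All theorems assume \eqref{eq:range}. Let $t_*$ be the infimum of those $t$ for which some matrix and some method are $(M,t,\eps)$-reliable.

\begin{theorem}[\textbf{Optimal Amplitude}]\label{thm:main}
We have
\[
t_*\asymp\sqrt{\log N}+\frac{M^{3/4}(\ell\log N)^{1/4}}{\sqrt N}.
\]
In particular, for $\eps=N^{-\kappa}$, we have $t_*\asymp\sqrt{\log N}$ if and only if $M\lesssim N^{2/3}$.
\end{theorem}

The lower bound comes from the next theorem. For every matrix, some single spike can be imitated by a sparse signal supported elsewhere. This holds even for Gaussian noise of known variance.

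\begin{theorem}[\textbf{Phantom Spike}]\label{thm:lower}
Let $M\ge\sqrt N$. Every $A\in\R^{N\times K}$ with unit columns has an index $j$ with the following property. If
\[
0<t\le c\,\frac{M^{3/4}(\ell\log N)^{1/4}}{\sqrt N}
\]
and a test satisfies $\E\phi(ta_j+g)\ge1-2\eps$, then $\E\phi(Ax+g)\ge1/2$ for some $M$-sparse $x$ with $x_j=0$.
\end{theorem}

The upper bound is attained by CTP with the smallest admissible $H$. The algorithm also detects strong entries when weak ones are present, at a cost proportional to the norm of the weak ones.

\begin{theorem}[\textbf{No False Discoveries and Exact Recovery}]\label{thm:upper}
There are constants $C_0,\dots,C_3,C$ such that the following holds for the matrix \eqref{eq:A}. Let $\sigma>0$, let $x$ be $M$-sparse, and let $x^w$ consist of the entries of $x$ with $|x_i|<C_3\sigma\sqrt{\log N}$. With probability at least $1-\eps$, CTP satisfies
\[
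\|\bar x-x\|_\infty\le\tau\le C\Bigl(\sigma\sqrt{\log N}+\sqrt{M/N}\,\bigl(\sigma(H\ell)^{1/4}+\|x^w\|\bigr)\Bigr).
\]
On this event, $\{j:|x_j|>2\tau\}\subset\Omega\subset\supp x$.
\end{theorem}

The matrix \eqref{eq:A} has a large operator norm when $H$ is small. The last theorem shows that this is necessary.

\begin{theorem}[\textbf{Tight Frames Are Suboptimal}]\label{thm:tight}
Let $M\ge2\sqrt N$, let $A$ have unit columns, and put $H_A=K/\|A\|^2$. There is an index $j$ with the following property. If
\[
0<t\le\tfrac14\sqrt{M/N}\,H_A^{1/4}
\]
and a test satisfies $\E\phi(ta_j+g)\ge3/4$, then $\E\phi(Ax+g)\ge1/2$ for some $M$-sparse $x$ with $x_j=0$.
\end{theorem}

For a tight frame $H_A=N$. For a Gaussian matrix with normalized columns, $H_A\asymp N$ with high probability. With these matrices reliability requires $t\gtrsim\sqrt M/N^{1/4}$, so $t\asymp\sqrt{\log N}$ forces $M\lesssim\sqrt N\log N$.

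\medskip
\noindent\emph{Remark.} Theorem~\ref{thm:main} remains true if (i) is weakened to the requirement that the expected proportion of false indices in $\Omega$ be less than $1/2$. Theorems~\ref{thm:lower} and~\ref{thm:tight} extend to complex matrices, including partial Fourier matrices. Section~\ref{sec:final} proves both statements.

\subsection{Overview of Earlier Work and Our Contributions}

Earlier results fall into three groups, according to the signals that they cover.

The first group treats all sparse signals with one matrix, under an incoherence condition. It includes the analyses of the Lasso in \cite{Tropp,Lounici}, the Noise Collector \cite{MNPT} and TGP \cite{LN}. These are the closest predecessors of Theorem~\ref{thm:upper}, and their coherence conditions restrict them to $M\lesssim\sqrt N$.

The second group reaches $M\asymp N/\log K$ by restricting the signal. Either its nonzero entries are all strong \cite{Zhang,Ndaoud}, or it is chosen independently of a random matrix \cite{Wainwright}. Chen, Li, Tian and Zhu \cite{CLTZ} recently showed how much this independence matters. For Gaussian matrices, optimal recovery in $\ell_\infty$ takes about $M\log K$ measurements if the signal and the noise are independent of the matrix, and about $M^2$ if both may depend on it. Our setting corresponds to their intermediate model, in which only the noise is independent. Their positive result in that model uses adaptively masked measurements. Our measurements are nonadaptive.

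The third group concerns confidence statements in regression with a random design. Nickl and van de Geer \cite{NvdG} and Carpentier and Verzelen \cite{CV} estimate residual energy and meet the detection rate $N^{-1/4}$ of \cite{ITV}. Cai and Guo \cite{CG} obtain lower bounds for one coefficient by confounding it with many small ones. Their construction perturbs the unknown covariance of the design, which is not possible when the matrix is fixed and known.

The components of CTP are known. They are iterative hard thresholding \cite{BD}, analyzed against the oracle least squares fit in the spirit of \cite{Ndaoud}; a residual computed on held-out measurements \cite{Ward,NvdG}; and a debiasing step \cite{ZZ,JM}. The lower bounds use Maurey's sampling argument \cite{Pisier} and Ingster's second moment method, as in \cite{ITV}. Repeated halving is familiar from discrepancy proofs of approximate Carath\'eodory theorems \cite{RR}.

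To our knowledge, the rate in Theorem~\ref{thm:main} is new, as are the use of blocks of different heights to pass the square-root barrier and the lower bound for all matrices. The main new tools are Lemmas~\ref{lem:sparse} and~\ref{lem:couple}.

\section{Ideas of the Proofs and Comparison with TGP}\label{sec:ideas}

This section is informal. The proofs in Section~\ref{sec:proofs} do not depend on it.

\subsection{An Outline of the Proofs}

Take $\sigma=1$. Suppose that $M$ weak entries with total energy $R^2$ have gone undetected. Each has inner product about $1/\sqrt N$ with a given column $a_j$. If their signs are aligned, together they look like a spike of height $R\sqrt{M/N}$ at $j$. To report $j$ safely, a method must therefore bound $R$.

It can do so by comparing the energy of the residual with that of the noise. In $H$ dimensions the noise energy fluctuates by $\sqrt{H\ell}$, so the comparison certifies $R^2\lesssim\sqrt{H\ell}$. A spike can then be trusted once
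\[
t\gtrsim\sqrt{M/N}\,(H\ell)^{1/4}.
\]
A tight frame spreads the energy over $H=N$ dimensions. The matrix \eqref{eq:A} puts a fixed fraction of it into $H\asymp M\log K$ dimensions, which suffice to preserve the norms of sparse vectors. This gives the rate of Theorem~\ref{thm:main}.

For the lower bound we must defeat every design. We write some $a_j$ as a combination of the other columns with $\ell_1$-norm $O(\sqrt N)$, and sample $O(M)$ columns from this combination. The sampling error is invisible in the directions where the matrix has little energy. It is visible in the remaining \emph{heavy} directions, but these are cheap to represent in $\ell_1$. We can therefore cancel the heavy error with more columns and iterate. This gives the bound $M^{3/4}/\sqrt N$.

To gain the factor $(\log N)^{1/4}$, we must handle $M\log N$ heavy directions with only $M$ columns. We couple two samples so that their heavy errors cancel, up to a small Gaussian vector and a remainder. The previous argument then removes the remainder.

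\subsection{Comparison with TGP}

The table lists the sparsity and the amplitude for $\eps\asymp N^{-\kappa}$, up to constants.
\begin{center}
\begin{tabular}{lll}
Matrix and method & Sparsity & Amplitude $t$\\\hline
Incoherent, TGP \cite[Theorem 1.3]{LN} & $M\lesssim\min\{1/\mu,\sqrt{N/\log N}\}$ & $\sqrt{N/M}$ suffices\\
Tight frame, any method & $M\asymp N^{2/3}$ & $N^{1/12}$ is necessary\\
Matrix \eqref{eq:A}, CTP & $M\lesssim N^{2/3}$ & $\sqrt{\log N}$ suffices\\
Any matrix, any method & $N^{2/3}\le M\le N^\beta$ & $M^{3/4}\sqrt{\log N/N}$ is necessary
\end{tabular}
\end{center}
Neither algorithm needs the noise level, and both set their threshold from the residual. TGP applies to any sufficiently incoherent matrix and takes no sparsity parameter. CTP needs a designed matrix and an upper bound on the sparsity.

\section{Proofs of Main Results}\label{sec:proofs}

We first prove the guarantee for CTP. We then develop the sampling tools, prove the two lower bounds, and deduce Theorem~\ref{thm:main}.

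\subsection{No False Discoveries and Exact Recovery}\label{sec:upper}

\emph{The blocks exist.} Let $S$ have independent random entries $\pm H^{-1/2}$. If $C_0$ is large, both parts of \eqref{eq:S} hold with probability at least $1/2$; see \cite[Theorem 9.2]{FR} and \cite[Theorem 4.4.5]{Vershynin}. We fix one such $S$.

For $B$ we use the dual BCH code. Let $d=\lceil\gamma\rceil+1$. To each polynomial $p(z)=\sum_{k=1}^dp_kz^{2k-1}$ over $\mathbb F_n$ we assign the column $\bigl(n^{-1/2}(-1)^{\mathrm{Tr}\,p(z)}\bigr)_{z\in\mathbb F_n}$. There are $n^d\ge K$ columns. Weil's bound \cite[Theorem 5.38]{LiNi} states that $|\sum_z(-1)^{\mathrm{Tr}\,p(z)}|\le(\deg p-1)\sqrt n$ when $\deg p$ is odd. Hence distinct columns have inner product at most $(2d-2)/\sqrt n$ in modulus. The columns with given $p_2,\dots,p_d$ form an orthonormal basis. Listing the columns basis by basis and taking the first $K$ gives \eqref{eq:B}.

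\emph{Concentration.} Let $z$ be uniform on the sphere of radius $s\sqrt{n'}$ in $\R^{n'}$, let $Q$ be an orthogonal projection of rank $k$, and let $r\ge1$. By \cite[Lemma 5.3.2]{Vershynin}, with probability at least $1-e^{-r}$,
\begin{equation}\label{eq:conc}
\bigl|\|Qz\|^2-ks^2\bigr|\le Cs^2(\sqrt{kr}+r).
\end{equation}
For $k=1$ this gives $|\la v,z\ra|\le Cs\sqrt r\,\|v\|$ for a fixed vector $v$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $s=\sqrt3\sigma$ and $\sqrt3\,e=(z_1,z_2,z_3,z_0)$. Then
\[
y_1=Sx+z_1,\qquad y_2=Sx+z_2,\qquad y_3=Bx+z_3,\qquad y_0=z_0.
\]
We use seven events, each of failure probability at most $\eps/10$. They follow from \eqref{eq:conc} with $r=\ell+\log10$, or with $r=\ell+\log(10K)\le C\log N$ when we take a union over coordinates.

Let $s'^2=\|(z_2,z_3)\|^2/(H+n)$. The first two events are
\begin{equation}\label{eq:levels}
|\hat s^2-s^2|\le Cs^2\sqrt{\ell/N},\qquad|s'^2-s^2|\le Cs^2\sqrt{\ell/N}.
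\end{equation}
In particular, $\hat s$ and $s'$ lie in $[s/2,2s]$.

\medskip
\emph{Step 1: the pursuit misses little.}
Let $J=\supp(x-x^w)$, and let $Q_J$ be the projection onto the orthogonal complement of the range of $S_J$. Define
\[
x^o=x_J+S_J^\dagger z_1,\qquad\zeta=S^TQ_Jz_1.
\]
The vector $\zeta$ vanishes on $J$. The rows of $S_J^\dagger$ and of $S^TQ_J$ have norm at most $0.9^{-1/2}$. The next two events are therefore
\[
\|x^o-x_J\|_\infty\le C's\sqrt{\log N},\qquad\|\zeta\|_\infty\le C's\sqrt{\log N},
\]
where $C'$ does not depend on $C_1$ or $C_3$. Choose $C_1=4C'$ and $C_3=17\sqrt3\,C'$. Then
\begin{equation}\label{eq:margin}
\|\zeta\|_\infty\le\lambda/2,\qquad|x_i^o|\ge2\lambda\ \text{ and }\ |x_i|\le2|x_i^o|\quad\text{for }i\in J.
\end{equation}

Since $y_1=Sx^o+Sx^w+Q_Jz_1$, the proxy at iteration $k$ is
\[
v=x^o+\zeta+\eta,\qquad\eta=(S^TS-I)(x^o-x^k)+S^TSx^w.
\]
Let $J'=J\cup\supp x^{k+1}$. The set $J'\cup\supp x^k$ has at most $3M$ elements, so \eqref{eq:S} gives
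\[
\|\eta_{J'}\|\le0.1\|x^o-x^k\|+1.1\|x^w\|.
\]
We bound the error $|x_i^{k+1}-x_i^o|$ for $i\in J'$ in four cases, using \eqref{eq:margin}.
\begin{itemize}
\item If $i\in J$ is kept, the error is $|\eta_i|$.
\item If $i\notin J$ is kept, then $|v_i|>\lambda\ge2|\zeta_i|$. The error is $|v_i|\le2|\eta_i|$.
\item If $i\in J$ is dropped and $|v_i|\le\lambda$, then $|x_i^o|\le\lambda+|\eta_i|$. The error is $|x_i^o|\le2|\eta_i|$.
\item If $i\in J$ is dropped and $|v_i|>\lambda$, then exactly $M\ge|J|$ entries are kept. We can assign to these indices $i$ distinct kept indices $i'\notin J$, and $|v_{i'}|\ge|v_i|$. The error is $|x_i^o|\le|\eta_i|+2|\eta_{i'}|$.
\end{itemize}
Squaring and summing gives $\|x^{k+1}-x^o\|^2\le12\|\eta_{J'}\|^2$. Hence
\[
\|x^{k+1}-x^o\|\le\tfrac12\|x^k-x^o\|+4\|x^w\|.
\]
The vector $Sx^o$ is an orthogonal projection of $y_1-Sx^w$, so $\|x^o\|\le2\|y_1\|+2\|x^w\|$. By the choice of $k_*$, we get $\|x^{k_*}-x^o\|\le2\hat s+10\|x^w\|$. The vector $x^{k_*}$ vanishes outside $T$, so \eqref{eq:margin} yields
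\begin{equation}\label{eq:missed}
\|x_{T^c}\|\le\|x^w\|+2\|x^o_{T^c}\|\le21\|x^w\|+8s.
\end{equation}

\emph{Step 2: the certificate.}
We now condition on $(z_0,z_1)$. This fixes $T$, $\hat s$ and $s'$, and $(z_2,z_3)$ is uniform on the sphere of radius $s'\sqrt{H+n}$. Let $Q$ project onto the orthogonal complement of the range of $S_T$, and put $f=QSx=QSx_{T^c}$. Then
\[
\|y_2-S\hat x\|^2=\|f\|^2+2\la f,z_2\ra+\|Qz_2\|^2.
\]
Note that $\ell\le CH$. The fifth and sixth events, combined with \eqref{eq:levels}, give
\[
2|\la f,z_2\ra|\le\tfrac12\|f\|^2+Cs^2\ell,\qquad\bigl|\|Qz_2\|^2-(H-|T|)\hat s^2\bigr|\le Cs^2\sqrt{H\ell}.
\]
It follows that
\begin{equation}\label{eq:cert}
\|f\|\le C\hat R,\qquad\hat R\le C\bigl(\|f\|+s(H\ell)^{1/4}\bigr).
\end{equation}

\emph{Step 3: the correction.}
Put $G=B^TB-I$ and $x'=x-S_T^\dagger Sx$. Then
\[
\bar x-x=G(x-\hat x)+B^Tz_3=Gx'+\bigl(B^Tz_3-GS_T^\dagger z_2\bigr).
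\]
The vector $x'$ is $2M$-sparse and $Sx'=f$. So $\|x'\|_1\le2\sqrt M\|f\|$ by \eqref{eq:S}, and $\|Gx'\|_\infty\le C\sqrt{M/N}\,\|f\|$ by \eqref{eq:B}.

Each coordinate of $B^Tz_3-GS_T^\dagger z_2$ is a fixed linear functional of $(z_2,z_3)$ with squared norm at most $1+CM/N\le C$. The seventh event is that all these coordinates are at most $Cs\sqrt{\log N}$ in modulus. By the first inequality in \eqref{eq:cert}, $\|\bar x-x\|_\infty\le\tau$ if $C_2$ is large enough.

The upper bound on $\tau$ follows from the second inequality in \eqref{eq:cert}, from $\|f\|\le2\|x_{T^c}\|$, and from \eqref{eq:missed}. The two inclusions for $\Omega$ follow from $\|\bar x-x\|_\infty\le\tau$.
\end{proof}

\subsection{Sampling and Sparsification}

From now on $A$ is an arbitrary matrix with unit columns. We fix a test $\phi$ and write
\[
F(y)=\E\phi(y+g).
\]
Let $Z$ be a random vector and $\mathcal E$ an event, jointly independent of $g$. The measure $\PP(\mathcal E,\ Z+g\in\cdot\,)$ has density $q(y)=\E[1_{\mathcal E}\,e^{\la Z,y\ra-\|Z\|^2/2}]$ with respect to the law of $g$. A Gaussian integration gives
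\begin{equation}\label{eq:second}
\E\,q(g)^2=\E\bigl[1_{\mathcal E}1_{\tilde{\mathcal E}}\,e^{\la Z,\tilde Z\ra}\bigr].
\end{equation}

\begin{lemma}\label{lem:step}
Let $Y_1,\dots,Y_k$ be independent copies of a centered vector $Y$ with $\|Y\|\le1$ and covariance $\Lambda$. Then for every $y$,
\[
|\E F(y+Y_1+\dots+Y_k)-F(y)|\le\tfrac k2\|\Lambda\|_F.
\]
\end{lemma}
\begin{proof}
Let $q$ be the density above for $Z=Y$ and the sure event. Since $e^r\le1+r+r^2$ for $|r|\le1$, identity \eqref{eq:second} gives
\[
\E(q(g)-1)^2\le\E\la Y,\tilde Y\ra^2=\|\Lambda\|_F^2.
\]
As $|\phi-\frac12|\le\frac12$, we get $|\E F(y+Y)-F(y)|\le\frac12\|\Lambda\|_F$ for every $y$. Now add the summands one at a time.
\end{proof}

For $w\in\R^K\setminus\{0\}$ and $L\ge\|w\|_1$, the \emph{atom} of $(w,L)$ is the random vector $X$ that equals $\sign(w_i)a_i$ with probability $|w_i|/L$, and $0$ with the remaining probability. Thus $\E X=Aw/L$, and $\Sigma=\E XX^T$ has trace at most $1$. Given $h>0$, let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues larger than $1/h$, and put $\Pi^\perp=I-\Pi$. The range of $\Pi$ consists of the heavy directions.

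\begin{lemma}\label{lem:heavy}
\begin{itemize}
\item[(a)] $\rank\Pi\le h$.
\item[(b)] The covariance $\Lambda$ of $\Pi^\perp X$ satisfies $\|\Lambda\|\le1/h$ and $\|\Lambda\|_F^2\le1/h$.
\item[(c)] Every $v$ in the range of $\Pi$ equals $Aw'$ for some $w'$ with $\supp w'\subset\supp w$ and $\|w'\|_1\le\sqrt h\,\|v\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from $\tr\Sigma\le1$ and $0\preceq\Lambda\preceq\Pi^\perp\Sigma\Pi^\perp$. For (c), write $v=\Sigma z$ with $z$ in the range of $\Pi$, and put $w_i'=|w_i|\la a_i,z\ra/L$. Then $Aw'=v$, and
\[
\|w'\|_1^2=(\E|\la X,z\ra|)^2\le z^T\Sigma z\le h\|v\|^2.\qedhere
\]
\end{proof}

The next lemma says that in the presence of noise, a dense combination of columns can be replaced by an $m$-sparse one at a cost of order $m^{-3/2}$. For an index set $J$, define
\[
F_m(y)=\sup\{F(y+Ax):\ x\text{ is $m$-sparse},\ \supp x\subset J\}.
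\]

\begin{lemma}\label{lem:sparse}
For every integer $m\ge1$, every $y$, and every $w$ supported in $J$,
\[
F_m(y)\ge F(y+Aw)-16\,\|w\|_1^2\,m^{-3/2}.
\]
\end{lemma}
\begin{proof}
We use induction on $m$. Let $L=\|w\|_1$. The claim is trivial unless $0<L\le m^{3/4}/4$, so assume this. Put $k=\lceil m/2\rceil$ and $h=m/64$. Take independent atoms $X_1,\dots,X_k$ of $(w,L)$, and let
\[
D=\frac Lk\sum_{i=1}^k(X_i-\E X).
\]
Then $Aw+D=Ax'$ for a random $k$-sparse vector $x'$ supported in $J$. The summands of $D$ have norm at most $2L/k\le1$. Lemmas~\ref{lem:step} and~\ref{lem:heavy}(b) give
\begin{equation}\label{eq:light}
\E F(y+Aw+\Pi^\perp D)\ge F(y+Aw)-\frac{L^2}{2k\sqrt h}\ge F(y+Aw)-8L^2m^{-3/2}.
\end{equation}
If $m\le64$, then $\Pi=0$, and \eqref{eq:light} proves the claim.

Otherwise let $m'=m-k\ge m/3$. By Lemma~\ref{lem:heavy}(c), $-\Pi D=Aw'$ with $w'$ supported in $J$ and
\[
\E\|w'\|_1^2\le h\,\E\|D\|^2\le hL^2/k\le L^2/32.
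\]
For every outcome, the induction hypothesis gives
\[
F_m(y)\ge F_{m'}(y+Ax')\ge F(y+Aw+\Pi^\perp D)-16\|w'\|_1^2\,(m')^{-3/2}.
\]
Take expectations and use \eqref{eq:light}. The total loss is at most $(8+3^{3/2}/2)L^2m^{-3/2}\le16L^2m^{-3/2}$.
\end{proof}

We now choose the column to be imitated. The argument is the trace argument behind the Welch bound, with one extra constraint.

\begin{lemma}\label{lem:column}
Let $\Gamma$ be a positive semidefinite $K\times K$ matrix with diagonal entries at most $\Delta>0$. There are an index $j$ and a vector $w$ such that
\[
w_j=0,\qquad Aw=a_j,\qquad\|w\|^2\le6N/K,\qquad w^T\Gamma w\le121\Delta.
\]
In particular, $\|w\|_1\le\sqrt{6N}$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the row space of $A$, and let $p_j=P\delta_j$. Then $Ap_j=a_j$ and $\|p_j\|^2=P_{jj}$. Moreover,
\[
\sum_jP_{jj}\le N,\qquad\sum_jp_j^T\Gamma p_j=\tr(P\Gamma P)\le K\Delta.
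\]
Since $\frac23+\frac14<1$, Markov's inequality gives an index $j$ with $P_{jj}\le3N/(2K)\le3/4$ and $p_j^T\Gamma p_j\le4\Delta$. Put
\[
w=\frac{p_j-P_{jj}\delta_j}{1-P_{jj}}.
\]
Then $w_j=0$, $Aw=a_j$, and $\|w\|^2=P_{jj}/(1-P_{jj})\le6N/K$. The triangle inequality gives $(w^T\Gamma w)^{1/2}\le4(2+\frac34)\sqrt\Delta=11\sqrt\Delta$.
\end{proof}

\subsection{Phantom Spike}

Set
\[
u^2=\tfrac12(1-\beta)\log N\ge1,\qquad m=\lfloor M/3\rfloor,\qquad L=\sqrt{6N}.
\]
The matrix $\Gamma_{ik}=\sinh(u^2\la a_i,a_k\ra)$ is positive semidefinite by the Schur product theorem, and its diagonal is at most $e^{u^2}$. Let $j$ and $w$ be given by Lemma~\ref{lem:column} for this $\Gamma$. Let $X$ be the atom of $(w,L)$, so that $\E X=a_j/L$. Let $U$ be a sum of $m$ independent copies of $X$, and let $\xi\sim\mathcal N(0,u^{-2}I)$ be independent of $U$.

\begin{lemma}\label{lem:couple}
There is a coupling of two copies $(U,\xi)$ and $(U',\xi')$ of this pair such that $R=U+\xi+U'+\xi'$ satisfies
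\[
\E\|R\|\le22\,m\,e^{u^2/2}/L.
\]
\end{lemma}
\begin{proof}
The vectors $\pm X+\xi$ have densities $q_\pm(y)=\E\exp(\pm u^2\la X,y\ra-u^2\|X\|^2/2)$ with respect to the law of $\xi$. As in \eqref{eq:second}, and because $\sinh$ is odd,
\[
\E\bigl(q_+(\xi)-q_-(\xi)\bigr)^2=4\,\E\sinh\bigl(u^2\la X,\tilde X\ra\bigr)=\frac{4\,w^T\Gamma w}{L^2}\le\frac{484\,e^{u^2}}{L^2}.
\]
Let $f$ be $1$-Lipschitz. The Gaussian Poincar\'e inequality gives $\operatorname{Var}f(\xi)\le u^{-2}\le1$. Since $q_+(\xi)-q_-(\xi)$ has mean zero, the Cauchy--Schwarz inequality yields
\[
|\E f(X+\xi)-\E f(-X+\xi)|\le22\,e^{u^2/2}/L.
\]
This applies to every translate of $f$. Changing the signs of the $m$ atoms one at a time, we obtain
\[
|\E f(U+\xi)-\E f(-U+\xi)|\le22\,m\,e^{u^2/2}/L.
\]
The vector $-U+\xi$ has the same law as $-(U+\xi)$. By Kantorovich--Rubinstein duality, there are two coupled copies of $U+\xi$ whose sum has expected norm at most $22me^{u^2/2}/L$. Given each copy, we draw the corresponding pair from its conditional law.
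\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J=\supp w$ in the definition of $F_m$, and note that $j\notin J$. It suffices to show that $F_{3m}(0)>1/2$. Put
\[
h=mu^2,\qquad\alpha=\frac{tL}{2m},\qquad\theta=\frac{m^2\alpha^4}{h},
\]
and let $\Pi$ be the heavy projection for this $h$. The hypothesis on $t$ gives $t^2\le Cc^2m\sqrt{h\ell}/N$, and hence $\theta\le Cc^4\ell$. We choose $c$ so small that
\begin{equation}\label{eq:theta}
12800\,\theta\le\ell/20.
\end{equation}
Since $m\ge\sqrt N/4$ and $\ell\le\kappa\log N$, both $\alpha^4=\theta u^2/m$ and $m\alpha^4/h=\theta/m$ tend to zero as $N\to\infty$, uniformly in the range \eqref{eq:range}.

\medskip
\emph{Step 1: the decomposition.}
Use the coupling of Lemma~\ref{lem:couple}. The vector $\alpha(U+U')$ has mean $ta_j$, and it is the image under $A$ of a $2m$-sparse vector supported in $J$. Define
\[
V=\alpha\Pi^\perp(U-\E U),\qquad W=-\alpha\Pi\xi,
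\]
and define $V',W'$ in the same way from $(U',\xi')$. Then
\begin{equation}\label{eq:decomp}
\alpha(U+U')=ta_j+Z+\rho,\qquad Z=V+V'+W+W',\qquad\rho=\Pi(\alpha R-ta_j).
\end{equation}
By Lemma~\ref{lem:couple},
\begin{equation}\label{eq:rho}
\E\|\rho\|\le11te^{u^2/2}+t\le12te^{u^2/2}.
\end{equation}

\emph{Step 2: the test cannot detect $Z$.}
The vector $V$ is a sum of $m$ independent copies of $Y=\alpha\Pi^\perp(X-\E X)$, and $\|Y\|\le2\alpha$. By Lemma~\ref{lem:heavy}(b), the covariance $\Lambda$ of $Y$ satisfies $\|\Lambda\|\le\alpha^2/h$ and $\|\Lambda\|_F^2\le\alpha^4/h$. Define
\[
\Psi(v)=m\bigl(\E e^{8\la Y,v\ra}-1\bigr).
\]
Then $\Psi\ge0$ by Jensen's inequality, and $\E e^{8\la V,v\ra}\le e^{\Psi(v)}$ for every fixed $v$.

Let $y$ be any value of $Y$. For large $N$ we have $8|\la Y,y\ra|\le32\alpha^2\le1$ and $64m\,y^T\Lambda y\le256m\alpha^4/h\le1$. Therefore
\[
\E e^{8\la V,y\ra}\le\exp(64m\,y^T\Lambda y)\le1+128m\,y^T\Lambda y.
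\]
Averaging over $y$ gives $\E\Psi(V)\le128m^2\|\Lambda\|_F^2\le128\theta$. By Markov's inequality, the event
\[
\mathcal E=\{\Psi(V)\le12800\,\theta,\ \ \Psi(V')\le12800\,\theta\}
\]
has probability at least $0.98$.

Take an independent copy of the whole construction. The ranges of $\Pi$ and $\Pi^\perp$ are orthogonal, so $\la Z,\tilde Z\ra$ is a sum of eight terms. Four pair one of $V,V'$ with one of $\tilde V,\tilde V'$, and four pair one of $W,W'$ with one of $\tilde W,\tilde W'$. For a term of the first kind, conditioning on the copy gives
\[
\E\bigl[1_{\tilde{\mathcal E}}\,e^{8\la V,\tilde V\ra}\bigr]\le\E\bigl[1_{\tilde{\mathcal E}}\,e^{\Psi(\tilde V)}\bigr]\le e^{12800\theta}.
\]
For a term of the second kind, Lemma~\ref{lem:heavy}(a) and $u^2=h/m$ give
\[
\E e^{8\la W,\tilde W\ra}=(1-64\alpha^4u^{-4})^{-\rank\Pi/2}\le\exp(64h\alpha^4u^{-4})=e^{64\theta}.
\]
H\"older's inequality for eight factors requires no independence between the terms. Together with \eqref{eq:theta}, it shows that the right side of \eqref{eq:second} is at most $e^{\ell/20}$.

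By hypothesis, $\E(1-\phi(ta_j+g))^2\le2\eps$. So the Cauchy--Schwarz inequality gives
\[
\E\bigl[1_{\mathcal E}(1-F(ta_j+Z))\bigr]=\E\bigl[(1-\phi(ta_j+g))\,q(g)\bigr]\le\sqrt{2\eps^{19/20}}\le0.35.
\]
Consequently,
\begin{equation}\label{eq:063}
\E F(ta_j+Z)\ge0.98-0.35=0.63.
\end{equation}

\emph{Step 3: removing $\rho$.}
The vector $\rho$ lies in the range of $\Pi$. By Lemma~\ref{lem:heavy}(c), $-\rho=Aw'$ with $w'$ supported in $J$ and $\|w'\|_1^2\le h\|\rho\|^2$. For every outcome, Lemma~\ref{lem:sparse} and \eqref{eq:decomp} give
\[
F_{3m}(0)\ge F_m\bigl(\alpha(U+U')\bigr)\ge F(ta_j+Z)-16h\|\rho\|^2m^{-3/2}.
\]
By \eqref{eq:rho}, $\|\rho\|\le1200te^{u^2/2}$ with probability at least $0.99$. On this event,
\[
16h\|\rho\|^2m^{-3/2}\le Cu^3\sqrt\ell\;e^{u^2}\,\frac mN\le C(\log N)^2N^{-(1-\beta)/2},
\]
which is at most $0.01$ for large $N$. Integrating over this event and using \eqref{eq:063}, we conclude that $F_{3m}(0)\ge0.63-0.01-0.01>1/2$.
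\end{proof}

\subsection{Tight Frames Are Suboptimal}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take $j$ and $w$ from Lemma~\ref{lem:column} with $\Gamma=0$. Let $X$ be the atom of $(w,L)$ with $L=\sqrt{6N}$. The symmetric matrix with entries $\la a_i,a_k\ra^2$ has row sums $\|A^Ta_i\|^2\le\|A\|^2$, so its operator norm is at most $\|A\|^2$. Hence
\[
\|\Sigma\|_F^2=\frac1{L^2}\sum_{i,k}|w_i||w_k|\la a_i,a_k\ra^2\le\frac{\|w\|^2\|A\|^2}{L^2}\le\frac1{H_A}.
\]
Put $\alpha=tL/M$. Unit columns imply $H_A\le N$, so $\alpha^2\le3\sqrt{H_A}/(8M)\le1/4$. We may therefore apply Lemma~\ref{lem:step} to $M$ independent copies of $\alpha(X-\E X)$, whose covariance is at most $\alpha^2\Sigma$. This gives
\[
\E F\bigl(\alpha(X_1+\dots+X_M)\bigr)\ge F(ta_j)-\frac{M\alpha^2}{2\sqrt{H_A}}=F(ta_j)-\frac{3Nt^2}{M\sqrt{H_A}}\ge\frac34-\frac3{16}>\frac12.
\]
Every value of $\alpha(X_1+\dots+X_M)$ is of the form $Ax$, with $x$ an $M$-sparse vector and $x_j=0$.
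\end{proof}

\subsection{Optimal Amplitude}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, use Theorem~\ref{thm:upper} with $H=\lceil C_0M\log K\rceil$, which is at most $N/4$ for large $N$. Property (i) holds for every signal. Let $t$ be a large constant multiple of the claimed rate, and suppose that all nonzero entries of $x$ are at least $t\sigma$ in modulus. Then $x^w=0$ and $2\tau<t\sigma$ on the event of that theorem. This gives (ii).

For the lower bound, suppose that a matrix and a method are $(M,t,\eps)$-reliable. Given its norm, $g$ is spherical noise of level $\|g\|/\sqrt N$. This level exceeds $2$ with probability at most $e^{-N/2}\le\eps$. So with noise $g$, property (i) still holds, and for every $j$ the signal $2t\delta_j$ produces the output $\{j\}$ with probability at least $1-2\eps\ge0.9$.

If $j$ is uniformly random, its mutual information with $2ta_j+g$ is at most $2t^2$. Fano's inequality gives $0.9\log K\le2t^2+\log2$, so $t\gtrsim\sqrt{\log N}$. This settles the case $M<\sqrt N$, in which the second term of the rate is smaller than the first.

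If $M\ge\sqrt N$, take $j$ from Theorem~\ref{thm:lower} and let $\phi(b)=\PP(\Omega(b)=\{j\})$. Suppose that $2t$ lies in the range of that theorem. Then some $M$-sparse $x$ with $x_j=0$ produces the output $\{j\}$ with probability at least $1/2$, which contradicts (i). Hence $t\gtrsim M^{3/4}(\ell\log N)^{1/4}/\sqrt N$.
\end{proof}

In the last step the output consists of a single false index. The expected proportion of false indices is then at least $1/2$, which proves the first statement of the Remark.

The same test and Theorem~\ref{thm:tight} show that, for $M\ge2\sqrt N$, any reliable method with the matrix $A$ has $t\ge\frac18\sqrt{M/N}\,H_A^{1/4}$. For fixed $\eps$, this matches the second term of the bound in Theorem~\ref{thm:upper} at every admissible height $H$.

For the second statement of the Remark, regard a complex matrix as a real $2N\times2K$ matrix. The projection $P$ in Lemma~\ref{lem:column} is then the real form of a Hermitian projection. A Hermitian matrix has a real diagonal, so $w$ vanishes on both real coordinates of the selected complex entry. All the signals that we constructed are supported in $\supp w$. Theorems~\ref{thm:lower} and~\ref{thm:tight} therefore hold with $(2N,2K)$ in place of $(N,K)$, for a real or purely imaginary spike.

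\subsection{Discussion}

In the range \eqref{eq:range}, the two guarantees of Le and Novikov can be kept at the optimal amplitude up to sparsity of order $N^{2/3}$ when $\eps=N^{-\kappa}$, and no further. The limit is statistical, since it applies to every method and even to a known noise level. Reaching it takes a matrix that concentrates part of its energy in few dimensions, which Gaussian and Fourier measurements do not do.

Several questions remain. Our constants are not optimized, and we have not tested CTP numerically. The block $S$ comes from a random draw, and an explicit choice would be of interest. The lower bound uses $M\le N^\beta$, so the logarithmic factor for $M$ close to $N/\log K$ is open. Finally, in imaging the matrix is constrained by the physics of the array. It would be useful to know whether repeating a small subset of the measurements many times can play the role of the short block.

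\end{document}
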